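# A Short Proof of the Performance Guarantee for the Cost-Shaping Linear Program

Claude

*Autonomous unpublished manuscript*

We give a short proof of the performance bound of de Farias and Van Roy for the cost-shaping linear program [*Math. Oper. Res.* **31**(3) 597–620, Theorem 3.1], with the same constants and the same condition on the penalty. The proof consists of one chain of three inequalities and one explicit feasible point. It also covers smaller penalties. On infinite state spaces, both the original proof and ours need a stationarity identity for the greedy policy, which the original statement omits. An example shows that the bound can fail without it.

*Key words*: approximate dynamic programming; linear programming; average cost; weak duality

## 1. Introduction.

Approximate linear programming (ALP) fits a linear combination of basis functions to the value function of a Markov decision process (MDP) by solving a linear program (LP). The system is then controlled by a policy that is greedy with respect to the fit. For average-cost problems, de Farias and Van Roy [5] proposed a *cost-shaping* LP. Their main theorem bounds the excess cost of the greedy policy by a multiple of the best weighted approximation error available from the basis. Our purpose is to simplify its proof.

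**The difficulty.** The LP has two slack variables, and its objective controls only one linear combination of them. The original proof relates each slack to the performance loss through a preliminary estimate, and then recombines the two. It goes on to estimate the norm of a nonlinear Bellman residual.

**An extrapolation argument.** We average the constraints against a single signed measure, obtained by moving from the stationary distribution of the greedy policy through that of an optimal policy and slightly beyond. The performance loss and the LP objective then appear together in one inequality. We bound the objective with an explicit point whose feasibility is a linear check.

**An implicit hypothesis.** The proof in [5] uses, without comment, that the fitted function has zero mean drift under the stationary distribution of the greedy policy. This always holds on a finite state space, where we prove the theorem exactly as printed. On a countably infinite space it does not follow from the stated assumptions, and the printed statement is false. There we prove the theorem under this same identity, and add no other hypothesis.

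**Literature review.** The LP approach to average-cost MDPs goes back to Manne [8], and ALP to Schweitzer and Seidmann [9]. Bounds for discounted ALP under a Lyapunov condition appear in [3]. The cost-shaping LP was introduced in [4] and analyzed in [5], and Abbasi-Yadkori et al. [1] review its guarantee. Related results for finite state spaces include the average-cost bounds of Veatch [10], based on a Lagrangian form of the LP; the smoothed discounted LP of Desai et al. [6]; and the residual certificates of Li et al. [7]. We know of no earlier simplification of the proof in [5].

**Paper organization.** Section 2 sets up the model. Section 3 states the bound and explains the argument. Section 4 concerns the implicit hypothesis, and §5 compares the two proofs. Proofs are in Appendix A.

## 2. Problem formulation.

We use the setting of [5]. The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, and costs $g(x,a)$ are nonnegative. A stationary policy $u$ has cost vector $g_u$ and transition matrix $P_u$. Inequalities and minima of vectors are pointwise.

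### 2.1. Perturbation via restart.

Fix $\alpha\in[0,1)$ and a probability distribution $c$ on $\mathcal S$. The perturbed MDP has transition matrices
$$P_{\alpha,u}=\alpha P_u+(1-\alpha)\mathbf 1c^T.$$
The distribution $\pi_{\alpha,u}^T=(1-\alpha)\sum_{t\ge0}\alpha^tc^TP_u^t$ satisfies $\pi_{\alpha,u}^T=\alpha\pi_{\alpha,u}^TP_u+(1-\alpha)c^T$. Hence it is invariant for $P_{\alpha,u}$, and
$$\pi_{\alpha,u}\ge(1-\alpha)c. \tag{1}$$
Invariance gives $\pi_{\alpha,u}^TP_{\alpha,u}|h|=\pi_{\alpha,u}^T|h|$, so by Fubini's theorem
$$\pi_{\alpha,u}^T(P_{\alpha,u}h-h)=0\qquad\text{whenever }\pi_{\alpha,u}^T|h|<\infty. \tag{2}$$
The average cost of $u$ in the perturbed MDP is $\lambda_{\alpha,u}=\pi_{\alpha,u}^Tg_u$. Let $\lambda_\alpha^*=\inf_u\lambda_{\alpha,u}$, and define
$$T_{\alpha,u}h=g_u+P_{\alpha,u}h,\qquad T_\alpha h=\min_uT_{\alpha,u}h.$$

### 2.2. Discounted and differential cost.

Let $J^*=\inf_u\sum_{t\ge0}\alpha^tP_u^tg_u$. As in [5], we use the textbook fact that, with nonnegative costs and finitely many actions, some stationary policy attains $J^*$ at all states and $J^*=\min_u(g_u+\alpha P_uJ^*)$ (Bertsekas [2]). In particular, $\lambda_\alpha^*=(1-\alpha)c^TJ^*$, which is finite by (1) and Assumption 3.1 below.

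The optimal differential cost is $h_\alpha^*=J^*-(c^TJ^*)\mathbf 1$. Substituting it into $J^*\le g_u+\alpha P_uJ^*$ gives
$$T_{\alpha,u}h_\alpha^*-h_\alpha^*\ge\lambda_\alpha^*\mathbf 1\qquad\text{for every }u. \tag{3}$$

## 3. The cost-shaping linear program.

Given basis functions $\Phi=[\phi_1\cdots\phi_K]$, a slack function $\psi:\mathcal S\to[1,\infty)$, and a penalty $\eta>0$, the LP of [5] is
$$\begin{aligned}\underset{r,s_1,s_2}{\text{minimize}}\quad&s_1+\eta s_2,\\ \text{subject to}\quad&T_\alpha\Phi r-\Phi r+s_1\mathbf 1+s_2\psi\ge0,\\&s_2\ge0.\end{aligned} \tag{4}$$
For (4) to be meaningful, the sums defining $P_{\alpha,u}\phi_k$ are understood to converge absolutely.

Let $(\tilde r,\tilde s_1,\tilde s_2)$ be an optimal solution, with residual
$$e=T_\alpha\Phi\tilde r-\Phi\tilde r+\tilde s_1\mathbf 1+\tilde s_2\psi\ge0.$$
Let $\tilde u$ be a greedy policy, so that $T_{\alpha,\tilde u}\Phi\tilde r=T_\alpha\Phi\tilde r$. Write $\tilde\pi=\pi_{\alpha,\tilde u}$ and $\lambda_{\alpha,\tilde r}=\lambda_{\alpha,\tilde u}$.

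**Assumption 3.1.** *For some optimal policy $u^*$, the distribution $\pi_*=\pi_{\alpha,u^*}$ satisfies $\pi_*^T\big(J^*+\sum_k|\phi_k|+\psi\big)<\infty$.*

**Assumption 3.2.** $\tilde\pi^T(P_{\alpha,\tilde u}\Phi\tilde r-\Phi\tilde r)=0$.

The first assumption is stated in [5]. The second is the identity behind the second equality of the main chain in the proof of [5, Lemma A.2]. By (2), it holds whenever $\tilde\pi^T|\Phi\tilde r|<\infty$. Both are automatic when $\mathcal S$ is finite.

### 3.1. The performance bound.

Let $\|h\|_{\infty,1/\psi}=\sup_x|h(x)|/\psi(x)$, and define
$$\beta=\sup_u\|I-\alpha P_u\|_{\infty,1/\psi},\qquad\theta=\frac{\tilde\pi^Te}{c^Te},$$
where the matrix norm is the induced one. We take these constants to be defined and finite, since otherwise the bound says nothing.

**Theorem 3.1 (de Farias and Van Roy [5]).** *Under Assumptions 3.1 and 3.2, if $\eta\ge(2-\alpha)\pi_*^T\psi$, then*
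$$\lambda_{\alpha,\tilde r}-\lambda_\alpha^*\le\frac{(1+\beta)\eta\max(\theta,1)}{1-\alpha}\min_{r\in\Re^K}\|h_\alpha^*-\Phi r\|_{\infty,1/\psi}. \tag{5}$$

The proof has one free parameter. Optimizing it gives a bound that is never worse than (5) and allows smaller penalties.

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, if $\eta>\pi_*^T\psi$, then (5) holds with $\max(\theta,1)/(1-\alpha)$ replaced by*
$$\kappa=\max\left\{\frac{\theta}{1-\alpha}-1,\ \frac{\pi_*^T\psi}{\eta-\pi_*^T\psi}\right\}.$$

### 3.2. Relation to weak duality.

The following interpretation motivates the proof but is not used in it. Regard $\pi_*$ and $\tilde\pi$ as distributions on state-action pairs, and for $\tau>0$ consider
$$\nu=\pi_*+\tau(\pi_*-\tilde\pi).$$
This signed measure is stationary and has mass one. Its average cost is $\lambda_\alpha^*-\tau(\lambda_{\alpha,\tilde r}-\lambda_\alpha^*)$, so it undercuts the optimum by $\tau$ times the loss that we want to bound.

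To use $\nu$ as a multiplier for (4), we need $\nu^T\psi\le\eta$. The hypothesis on $\eta$ ensures this for $\tau\le1-\alpha$, which accounts for the factor $2-\alpha$. Weak duality would normally also require $\nu\ge0$. For a single solution, however, $\nu^Te\ge0$ suffices, and (1) ensures this for $\tau\theta\le1-\alpha$. The two restrictions lead to $\tau=(1-\alpha)/\max(\theta,1)$, whose reciprocal appears in (5).

## 4. The role of the stationarity identity.

Assumption 3.2 holds when the basis functions are bounded. It also holds when $\tilde\pi$ is at most a constant multiple of $c$, because then (1) and Assumption 3.1 give $\tilde\pi^T|\phi_k|<\infty$. This is the case in the queueing application of [5] (see the proof of Lemma A.5 there), so the omission does not affect that application.

In general the assumption cannot be dropped, even if (5) is weakened by an arbitrary constant factor.

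**Theorem 4.1.** *For each $\delta\in(0,1/2)$, there is an instance with bounded costs, $c>0$, and one basis function, in which Assumption 3.1 and the condition $\eta\ge(2-\alpha)\pi_*^T\psi$ hold, (4) has a unique optimal solution, and every greedy policy satisfies*
$$\lambda_{\alpha,\tilde r}-\lambda_\alpha^*\ge\tfrac12-\delta,$$
*while the right-hand side of (5) is at most $72\delta$.*

The example adapts a classical phenomenon. Bellman's equation can have spurious solutions that grow along trajectories at the reciprocal of the discount factor (see Bertsekas [2]). We arrange for the LP to select a function of this kind.

## 5. Relation to prior work.

The closest argument is the proof in [5]. The LP, the bound, and the ideas of averaging the residual under stationary distributions and comparing those distributions through $c$ all come from there. Our feasible point is obtained by rounding up the two slacks of the point used there. The simplification lies in three steps that are no longer needed.

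- **The preliminary estimate on the slacks.** Lemma A.2 of [5] first shows that $\lambda_\alpha^*+s_1+s_2\pi_*^T\psi\ge0$, and uses this to trade $-\lambda_\alpha^*$ for $s_1$. It then carries a remainder through an eight-step chain, averages under $\pi_*$ a second time, and needs the preliminary estimate again to reach $\max(\theta,1)$. With the extrapolated weights, each distribution is used once and no remainder arises.
- **The nonlinear norm estimate.** The feasible point in [5] is defined through the norm of a Bellman residual. Bounding that norm takes a two-sided comparison of two minima over policies. Our point is explicit, and its feasibility follows policy by policy from the one-sided inequality (3).
- **The ergodic limit.** Lemma A.1 of [5] derives (1) from a Cesàro limit of matrix powers. Here it is read off the invariance equation.

## Appendix A. Proofs.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, if $\eta\ge(2-\alpha)\pi_*^T\psi$, then*
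$$\lambda_{\alpha,\tilde r}-\lambda_\alpha^*\le\frac{(1+\beta)\eta\max(\theta,1)}{1-\alpha}\min_{r\in\Re^K}\|h_\alpha^*-\Phi r\|_{\infty,1/\psi}.$$

**Proof.** The number $\tau=(1-\alpha)/\max(\theta,1)>0$ satisfies
$$\tau\theta\le(1+\tau)(1-\alpha),\qquad(1+\tau)\pi_*^T\psi\le\eta. \tag{6}$$
Therefore
$$\tau(\lambda_{\alpha,\tilde r}+\tilde s_1)\ \le\ \tau\,\tilde\pi^Te\ \le\ (1+\tau)\,\pi_*^Te\ \le\ (1+\tau)(\lambda_\alpha^*+\tilde s_1)+\eta\tilde s_2. \tag{7}$$
The first inequality uses greediness, Assumption 3.2, and $\tilde s_2\psi\ge0$. The second uses $\tilde\pi^Te=\theta c^Te$ with $e\ge0$, (6), and (1). The third uses $T_\alpha\le T_{\alpha,u^*}$, (2) for $u^*$, and (6).

Now take any $r$ for which $d=h_\alpha^*-\Phi r$ has finite norm $\epsilon=\|d\|_{\infty,1/\psi}$. By (1), $(1-\alpha)c^T|d|\le\epsilon\,\pi_*^T\psi\le\eta\epsilon$. So by (3), every policy $u$ satisfies
$$\begin{aligned}T_{\alpha,u}\Phi r-\Phi r&=(T_{\alpha,u}h_\alpha^*-h_\alpha^*)+(I-\alpha P_u)d-(1-\alpha)(c^Td)\mathbf 1\\&\ge\lambda_\alpha^*\mathbf 1-\beta\epsilon\psi-\eta\epsilon\mathbf 1.\end{aligned}$$
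Thus $(r,\ \eta\epsilon-\lambda_\alpha^*,\ \beta\epsilon)$ is feasible for (4). Subtracting $\tau(\lambda_\alpha^*+\tilde s_1)$ from both ends of (7) and using optimality, we get
$$\tau(\lambda_{\alpha,\tilde r}-\lambda_\alpha^*)\le\lambda_\alpha^*+\tilde s_1+\eta\tilde s_2\le(1+\beta)\eta\epsilon.\qquad\square$$

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, if $\eta>\pi_*^T\psi$, then (5) holds with $\kappa$ in place of $\max(\theta,1)/(1-\alpha)$.*

**Proof.** The preceding proof works for every $\tau>0$ satisfying (6), and $\tau=1/\kappa$ is such a number. $\square$

**Theorem 4.1.** *For each $\delta\in(0,1/2)$, there is an instance as described in §4 whose performance loss is at least $1/2-\delta$, while the right-hand side of (5) is at most $72\delta$.*

**Proof.** *The instance.* Let $\mathcal S=\{0,1,2,\ldots\}$, $\mathcal A=\{1,2\}$, $\alpha=3/4$, $\psi=\mathbf 1$, and $\eta=2$. The condition on $\eta$ holds. With $q=\delta/(2+\delta)$, let
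$$c(0)=\tfrac12,\qquad c(x)=\tfrac12(1-q)q^{x-1}\quad(x\ge1).$$
Action $a$ moves state $x$ to $ax$ with probability $2/3$. Otherwise the next state is drawn from $c$. In the perturbed MDP, each alternative has probability $1/2$. The costs and the basis function are:

| | $g(x,1)$ | $g(x,2)$ | $\phi(x)$ |
|---|---|---|---|
| $x=0$ | $0$ | $0$ | $0$ |
| $x=1$ | $3\delta$ | $1+2\delta$ | $2\delta$ |
| $x\ge2$ | $3\delta$ | $1+\delta$ | $2(1+\delta-x)$ |

Since $q/(1-q)=\delta/2$, we have $c^T\phi=\delta/2$. Costs are bounded and the unperturbed chain regenerates with probability $1/3$ per step. Its average costs therefore do not depend on the initial state, as [5, §2.1] also requires.

*The optimal policy.* Actions do not affect when the process is at $0$, and action 1 has the smallest possible cost elsewhere. Hence $u^*\equiv1$ is optimal from every state. It has $\pi_*=c$ and $\lambda_\alpha^*=3\delta/2$, and Assumption 3.1 holds. From $J^*=g_{u^*}+\frac12J^*+\frac14(c^TJ^*)\mathbf 1$ we get $h_\alpha^*=2g_{u^*}-3\delta\mathbf 1$. Thus $r=0$ has approximation error $3\delta$.

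*The LP.* Put $t=s_1+s_2+r\delta/4$. Besides $s_2\ge0$, the constraints of (4) are
$$\begin{aligned}t&\ge0&&(x=0),\\3\delta+r(x-1-\delta)+t&\ge0&&(x\ge1,\ a=1),\\\delta+(1+\delta)(1-r)+t&\ge0&&(x=1,\ a=2),\\(1+\delta)(1-r)+t&\ge0&&(x\ge2,\ a=2).\end{aligned}$$
The objective equals $-\delta/4+[t-(r-1)\delta/4]+s_2$. The first and last constraints give $t\ge(1+\delta)\max(r-1,0)$, so the bracket is nonnegative and vanishes only when $r=1$ and $t=0$. At that point the four left-hand sides are $0$, $x-1+2\delta$, $\delta$, and $0$. Hence $(r,t,s_2)=(1,0,0)$ is feasible and is the unique optimum.

*The greedy policy.* These four values show that every greedy policy takes action 2 at all $x\ge1$, and that $e$ equals $\delta$ at state 1 and zero elsewhere. Under such a policy, state 1 is entered only by a draw from $c$, so $\theta=\tilde\pi(1)/c(1)=1/2$. Also $\tilde\pi(0)=\frac12\tilde\pi(0)+\frac14$, so $\tilde\pi(0)=1/2$ and
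$$\lambda_{\alpha,\tilde r}-\lambda_\alpha^*\ge\frac{1+\delta}{2}-\frac{3\delta}{2}=\frac12-\delta.$$
Finally, $\beta\le1+\alpha<2$, so the right-hand side of (5) is at most $3\cdot2\cdot4\cdot3\delta=72\delta$. In particular, (5) fails for $\delta<1/146$. $\square$
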